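# Stabilizing graph compression via balanced transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg and Jaakkola compress a graph by transporting a prior on its nodes to a distribution on at most $k$ nodes. The optimal compression is discontinuous, so nearly identical graphs can receive very different sketches. We give a randomized compressor that keeps at most $k$ nodes, has transport cost within a constant factor of the optimum, and is $O(\log^7 k)$-Lipschitz in the transport distance. The guarantee holds for every undirected graph, does not depend on its size, and covers changes to both the prior and the graph. Conversely, there are graphs on which every constant-factor compressor has Lipschitz constant $\Omega(\log k)$. Thus the best Lipschitz constant for constant-factor metric $k$-median is polylogarithmic in $k$.

## 1 Introduction

Learning algorithms often see a graph only through a small sketch. Garg and Jaakkola [1] choose this sketch by optimal transport: they move a prior on the nodes, as cheaply as possible, onto at most $k$ nodes. They then classify graphs from sketches that are computed separately for each graph. Such a pipeline needs each sketch to be close to its graph. To be robust, it also needs close graphs to have close sketches.

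The first requirement is the metric $k$-median problem, which has constant-factor approximations [2, 3, 4]. These guarantees say little about the second. If two graphs differ by much less than the compression error, their sketches may still differ by that whole error. Randomization is unavoidable: on two nodes with $k=1$, a deterministic compressor must jump as the prior moves from one node to the other. We therefore measure the change in the law of the output, as in the Lipschitz algorithms of Kumabe and Yoshida [5].

Earlier work on stable clustering controls other quantities. Average sensitivity concerns the deletion of a random point [6], and replicability compares two samples from one distribution [7]. Consistent clustering lets the algorithm remember its previous output [8]. Stability of optimal quantizers needs assumptions on the distribution [9], and Lipschitz clustering of finite sets uses the Hausdorff distance [10]. We know of no earlier constant-factor compressor whose worst-case Lipschitz constant is polylogarithmic in $k$.

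Three obstacles arise. The first is that one light node can influence many clusters. Consider a star with at least $2k$ equally weighted leaves and a hub of small mass $\delta$. Distance sampling, as in $k$-means++ [11], selects the hub with probability $\Theta(k\delta)$ and then sends a constant fraction of all mass to it. Its Lipschitz constant is therefore $\Omega(k)$. We limit the influence of each node with a capped form of unbalanced Sinkhorn scaling [12].

The second obstacle is that a graph can have arbitrarily many distance scales. We handle them with a stabilized version of the radii of Mettu and Plaxton [13]. The third is that the budget $k$ is exact, and one node can change the optimum by an unbounded factor. We round with shared random clocks, following [14, 15], put a price on centers, following [3], and enforce the budget by a soft rejection rule.

**Our contributions.** We (1) prove that constant-factor compression to at most $k$ nodes can be made $O(\log^7 k)$-Lipschitz (section 2), (2) construct stable local scales and routing kernels for arbitrary metrics, and round them within the budget (section 3), and (3) prove that the product of the approximation ratio and the Lipschitz constant must be $\Omega(\log k)$ (section 4). We do not close the gap between the exponents 1 and 7, and our constants are large. We treat undirected graphs and the transport cost alone, without the quadratic regularizer of [1].

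## 2 Optimal transport between compressions

A connected undirected graph with positive edge costs defines a shortest-path metric. The cheapest flow between two distributions on its nodes costs their Wasserstein distance $W$ in this metric. We may therefore work in any finite metric space $(X,d)$. For a prior $\rho$ with support $V\subseteq X$, let
$$\mathrm{OPT}_k(\rho)=\min_{\|\rho_1\|_0\le k}W(\rho,\rho_1),$$
where $\rho_1$ ranges over distributions on $X$. A map $T:V\to V$ gives the compressed distribution $T_\#\rho$, and
$$\mathrm{cost}(T):=\sum_u\rho(u)\,d(u,Tu)\ \ge\ W(\rho,T_\#\rho).$$
Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

**Theorem 1.** *For every $k\ge1$, Algorithm 2 returns a random map $T:V\to V$ whose law depends only on $\rho$ and the distances within $V$. It has the following properties.*

*(a) Every output satisfies $|T(V)|\le k$ and $\mathrm{cost}(T)\le C\,\mathrm{OPT}_k(\rho)$.*

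*(b) Let $\omega$ be any coupling of two priors $\rho,\rho'$ on $X$. Their outputs $T,T'$ can be coupled so that*
$$\mathbb E\sum_{u,u'}\omega(u,u')\,d(Tu,T'u')\le C\log^7(2k)\sum_{u,u'}\omega(u,u')\,d(u,u').$$
*In particular, some coupling has $\mathbb E\,W(T_\#\rho,T'_\#\rho')\le C\log^7(2k)\,W(\rho,\rho')$.*

Since $X$ is arbitrary, the theorem also compares different graphs. The distance of Sturm [16] between two graphs with priors is the infimum of $W$ over isometric embeddings of both into one space. Suppose a classifier's score is 1-Lipschitz in this distance on sketches with at most $k$ nodes. By Theorem 1, its expected score after compression is $O(\log^7 2k)$-Lipschitz on graphs of all sizes.

We analyze stability along a *moving instance*. The weights $\rho(u)>0$ are fixed, and node $u$ has a position $P_\theta(u)$ in a normed space that moves along a line at speed $\eta_u$. Nodes may coincide. Dots denote derivatives in $\theta$. All quantities that we differentiate are locally Lipschitz, and statements about derivatives hold for almost every $\theta$. Thus
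$$|\dot d(u,v)|\le\eta_u+\eta_v,\qquad \eta:=\sum_u\rho(u)\eta_u .$$

Let OPT be the least cost with at most $k$ centers chosen from $V$, so that $\mathrm{OPT}\le2\,\mathrm{OPT}_k(\rho)$. We estimate it by
$$\mathrm{LP}=\min\Big\{\sum_{u,v}\rho(u)\rho(v)Z_{uv}d(u,v):\ 0\le Z_{uv}=Z_{vu}\le z_v,\ \sum_v\rho(v)Z_{uv}=1,\ \sum_v\rho(v)z_v\le k\Big\}.$$
A clustering gives a feasible point, with $Z_{uv}=1/\rho(S)$ inside each cluster $S$. Conversely, $\rho(v)Z_{uv}$ is a feasible assignment for the standard $k$-median relaxation, whose integrality gap is at most $20/3$ [2]. The constraints do not involve $d$. Hence
$$\mathrm{OPT}/7\le\mathrm{LP}\le2\,\mathrm{OPT},\qquad|\dot{\mathrm{LP}}|\le2\eta.\tag{1}$$

## 3 Stable graph compression

### 3.1 Balancing

Take a finite index set with weights $\mu_i>0$, capacities $\gamma_i>0$, and symmetric affinities $\kappa_{ij}\ge0$. Let $q\ge1$ satisfy $\sum_j\mu_j\kappa_{ij}\le\gamma_ie^q$ for all $i$. We look for scalings $a_i>0$ such that
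$$B_{ij}=\frac{\kappa_{ij}a_ia_j}{1+\kappa_{ij}a_ia_j},\qquad D_i:=\sum_j\mu_jB_{ij}=\gamma_i\big(a_i^{-1/q}-a_i\big).\tag{2}$$
The next result shows that this system limits the total effect of a perturbation, however far the effect spreads.

**Theorem 2.** *System (2) has a unique solution, which depends smoothly on $\mu$ and $\kappa$. It satisfies $a_i\le1$ and $D_i\le3\gamma_i$, and $a_i\le1/2$ implies $D_i\ge\gamma_i/2$.*

*Suppose that $\mu$ and $\kappa$ vary, that zero affinities stay zero, and that $|\dot\kappa_{ij}|/\kappa_{ij}+|\dot\mu_j|/\mu_j\le\delta_i+\delta_j+\bar\delta$ whenever $\kappa_{ij}>0$, where $\delta_i,\bar\delta\ge0$. Then every set $J$ of indices satisfies*
$$\sum_{i\in J}\mu_i|\dot D_i|\le2\sum_i\mu_iD_i\delta_i+5q\bar\delta\sum_{i\in J}\gamma_i\mu_i .$$
*If $\bar\delta=0$, then also $\sum_{i,j}\mu_i\mu_j|\dot B_{ij}|\le6q\sum_i\mu_iD_i\delta_i$.*

### 3.2 Stable local scales

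Let $\Gamma$ and $A$ be large absolute constants, fixed in the proof of Theorem 6. We choose a price $f>0$ for a center and measure distances in units of $f$. In sections 3.2–3.4 we assume $0<\mathrm{LP}\le2\Gamma k$ in these units. Let $p=O(\log 2k)$ be the least integer with $p\ge10$ and $2^p\ge8k^2+56\Gamma k$.

Define radii $r(u)$ and $\bar r(u)$ by $F_u(r(u))=1$ and $F_u(\bar r(u))=k$, where
$$F_u(s)=\frac1s\sum_v\rho(v)\,(s-d(u,v))_+^2 .$$
The radius $r(u)$ is the distance at which $u$ should expect to find a center. It is unstable near hubs, so we replace it.

For each $R\in2^{\mathbb Z}$, solve (2) on $V$ with $\gamma_u=1$, $q=p$, and
$$\mu_R(u)=\rho(u)R\min\{1,\bar r(u)/R\}^2,\qquad\kappa_{uv}=\min\{1,R/d(u,v)\}^p.$$
Here $\kappa_{uv}=1$ at distance zero. Call the resulting degrees $D_R(u)$, and put
$$\ell(u)=\min\Big\{r(u),\ \min_R\frac{R}{8\min\{1,2D_R(u)\}^2}\Big\}.\tag{3}$$

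**Theorem 3.** *With $b=192$, we have $r(u)/b\le\ell(u)\le r(u)$. Only $O(1)$ scales $R$ matter in (3) for each $u$. Moreover, $\sum_u\rho(u)|\dot\ell(u)|\le Cp^2\eta$.*

### 3.3 Routing kernels

Let $y(u)=\rho(u)\ell(u)$ and $h=1/(2b)$. For a kernel $K$ on $V\times V$, the row sums are $\sum_xK(u,x)y(x)$ and the column sums are $\sum_uy(u)K(u,x)$. We write $\|K\|=\sum_{u,x}y(u)y(x)|K(u,x)|$.

We use three continuous profiles, linear between the following ranges:

- $\chi_0$ is 1 on $[0,1/8]$ and 0 on $[1/4,\infty)$.
- $\chi_1$ is 1 on $[0,8b]$ and 0 on $[9b,\infty)$.
- $\chi_2$ is 1 on $[2,\Gamma]$ and 0 outside $(1,\Gamma+1)$.

Write $\chi_j(u,x)=\chi_j(d(u,x)/\ell(u))$, and let $K_0(u,x)=\chi_0(u,x)$.

For $j=1,2$, solve (2) on two copies of $V$, called senders and receivers, with weights $y$ and $q=2p^2$. Senders have capacity $h/12$ and receivers have capacity 4. The affinity between sender $u$ and receiver $x$ is $\exp(p^2(4\chi_j(u,x)-3))$, and affinities within a copy are zero. Put
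$$K_j(u,x)=\min\{1,2\chi_j(u,x)\}\,B_{ux}.$$
The kernel $K_1$ routes nodes toward centers, $K_0$ merges duplicate centers, and $K_2$ merges neighboring clusters to save budget.

**Theorem 4.** *The kernels have the following properties.*

*(a) All row and column sums of $K_0,K_1,K_2$ are at most 12.*

*(b) Every row sum of $K_1$ is at least $c_0=h/48$.*

*(c) Suppose $K^*$ has values in $[0,1]$, has row and column sums at most 8, and vanishes where $\chi_2\ne1$. Then $\|K_2\|\ge c\|K^*\|$, with $c$ independent of $\Gamma$.*

*(d) $\|\dot K_j\|\le Cp^6\eta$ for $j=0,1,2$.*

### 3.4 Rounding with shared clocks

Let $K=\max\{K_0,K_1\}$. Put $\pi_0=e^{-27}$ and $\pi=\min\{\pi_0,\Gamma\,\mathrm{LP}/\|K_2\|\}$, with $\pi=\pi_0$ if $K_2=0$. Define
$$\nu(x,x')=y(x)\mathbf 1[x=x']+\pi\,y(x)y(x')K_2(x,x').$$
Both marginals of $\nu$ lie between $y$ and $2y$.

> **Algorithm 1.** One trial at price $f$.
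>
> 1. Draw a Poisson process of *tokens* $(x,x',z,t)\in V^2\times[0,1)\times[0,\infty)$ with intensity $\nu\otimes dz\otimes dt$. We call $x$ the entry, $x'$ the exit, and $t$ the time.
> 2. Node $u$ *sees* a token if $z<K(u,x)$. Let $\tau(u)$ be the time of the first token it sees.
> 3. A token is *final* if $t\le2$ or $\tau(x')>t/2$. The *anchor* of a final token with exit $w$ is the first token $(x,x',z,t)$ with $z<K_0(w,x')$.
> 4. Starting at $u$, repeatedly move to the exit of the first token seen from the current node, until the token just used is final. Let $Tu$ be the exit of its anchor.
> 5. Return $T$ and the number $N$ of distinct anchors of all final tokens.

A final token qualifies as its own anchor, so its anchor exists and comes no later. Token times at least halve along a walk, so every walk ends. Clearly $|T(V)|\le N$.

**Theorem 5.** *(a) In units of $f$,*
$$\mathbb E\,\mathrm{cost}(T)\le C\Big(\mathrm{LP}+\sum_{u,x}\rho(u)y(x)K(u,x)d(u,x)\Big).$$
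*(b) Suppose that each $\ell(u)$ varies by at most a factor 2 on $[\theta,\theta']$. The trials at $\theta$ and $\theta'$ with the same price $f$ can be coupled so that, in the original units,*
$$\mathbb E\sum_u\rho(u)\|P_\theta(Tu)-P_{\theta'}(T'u)\|+f\,\mathbb E|N-N'|\le Cp^6\eta\,(\theta'-\theta).$$

### 3.5 Meeting the budget

We now return to the original units. A whole interval of prices gives low cost and leaves slack in the budget.

**Theorem 6.** *If $\mathrm{LP}>0$, there is an interval $[f_0,2f_0]\subseteq[\mathrm{LP}/(\Gamma k),\Gamma\,\mathrm{LP}]$ such that, for each $f$ in it, with probability at least $1/2$,*
$$k+1-N\ge\mathrm{LP}/f\qquad\text{and}\qquad\mathrm{cost}(T)\le A\,\mathrm{LP}.$$

This slack lets the acceptance probability change slowly with $N$. Write $[s]=\min\{1,\max\{0,s\}\}$.

> **Algorithm 2.** Stable compression.
>
> 1. If $\mathrm{LP}=0$, return the identity map.
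> 2. Draw $f\in[\mathrm{LP}/(\Gamma k),\Gamma\,\mathrm{LP}]$ with $\log f$ uniform, and run Algorithm 1.
> 3. Return $T$ with probability
> $$\alpha=\Big[\frac{(k+1-N)f}{\mathrm{LP}}\Big]\cdot\Big[2-\frac{\mathrm{cost}(T)}{A\,\mathrm{LP}}\Big].$$
> Otherwise, go back to step 2.

The expected number of trials is $O(\log2k)$. Each trial solves $O(|V|)$ smooth, strictly convex programs and uses $O(k\log2|V|)$ tokens in expectation. Our analysis assumes that these programs are solved exactly.

## 4 Limits of stability

A logarithmic loss is necessary even if the graph is fixed, only the prior changes, and computation is unlimited.

**Theorem 7.** *For every sufficiently large $k$, there is a graph with the following property. Let $Q$ assign a random distribution on at most $k$ nodes to each prior. Suppose that $\mathbb E\,W(\rho,Q\rho)\le\mathcal A\cdot\mathrm{OPT}_k(\rho)$ for all $\rho$, and that any two outputs can be coupled with $\mathbb E\,W(Q\rho,Q\rho')\le L\cdot W(\rho,\rho')$. If $\mathcal A\ge1$, then $\mathcal AL\ge c\log k$.*

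## References

[1] V. K. Garg and T. Jaakkola. Solving graph compression via optimal transport. NeurIPS, 2019.

[2] M. Charikar, S. Guha, É. Tardos, and D. Shmoys. A constant-factor approximation algorithm for the k-median problem. JCSS, 2002.

[3] K. Jain and V. Vazirani. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. JACM, 2001.

[4] OpenAI. The approximation threshold for metric k-median. Preprint, github.com/openai/math, 2026.

[5] S. Kumabe and Y. Yoshida. Lipschitz continuous algorithms for graph problems. FOCS, 2023.

[6] Y. Yoshida and S. Ito. Average sensitivity of Euclidean k-clustering. NeurIPS, 2022.

[7] H. Esfandiari, A. Karbasi, V. Mirrokni, G. Velegkas, and F. Zhou. Replicable clustering. NeurIPS, 2023.

[8] S. Lattanzi and S. Vassilvitskii. Consistent k-clustering. ICML, 2017.

[9] T. Le Gouic and Q. Paris. A notion of stability for k-means clustering. arXiv:1801.09419, 2018.

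[10] L. V. Kovalev.Lipschitz clustering in normed spaces and barycentric spaces. arXiv:2610.31555, 2026.

[11] D. Arthur and S. Vassilvitskii. k-means++: the advantages of careful seeding. SODA, 2007.

[12] L. Chizat, G. Peyré, B. Schmitzer, and F.-X. Vialard. Scaling algorithms for unbalanced optimal transport problems. Math. Comp., 2018.

[13] R. Mettu and C. G. Plaxton. The online median problem. SIAM J. Comput., 2003.

[14] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. JACM, 2002.

[15] G. Călinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. SODA, 2001.

[16] K.-T. Sturm. On the geometry of metric measure spaces. Acta Math., 2006.

[17] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[18] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. Bull. AMS, 2006.

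[19] A. Naor and Y. Rabani. On Lipschitz extension from finite subsets. Israel J. Math., 2017.

## A Supplementary Material

The proof of Theorem 1 uses Theorems 5 and 6. Each other proof uses only results that precede it, and none uses Theorem 1. We write $\mathbb B(u,s)$ for a closed ball in $V$.

### Proof of Theorem 1

By Theorem 6 the algorithm stops almost surely. An accepted trial has $N\le k$ and cost at most $2A\,\mathrm{LP}$. With (1), this proves (a).

For (b), embed $X$ isometrically in a normed space. Take one node of weight $\omega(u,u')$ for each pair in the support of $\omega$, and move it linearly from $u$ to $u'$ as $\theta$ runs over $[0,1]$. Then $\eta=\sum\omega(u,u')d(u,u')$.

Merging coincident nodes does not change the algorithm. The value LP is unchanged by averaging, the solutions of (2) are unchanged by uniqueness, and token processes push forward to token processes. So the endpoints of this moving instance give the laws of $T$ and $T'$.

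If LP vanishes for some $\theta$, then $\mathrm{LP}\le2\eta$ at both endpoints, and (b) follows from the cost bound and the triangle inequality. Otherwise, use compactness to divide $[0,1]$ into short intervals $[\theta,\theta']$. We require that $\varepsilon:=\eta(\theta'-\theta)\le\mathrm{LP}$, and that LP and every $\ell(u)$ vary by at most a factor 2, for all prices in either endpoint's window. It suffices to bound the expected movement on each interval by $Cp^7\varepsilon$ and then glue the couplings.

For each $f$, couple the trials by Theorem 5(b). On this joint space, let
$$\mathfrak m=\mathbf 1[f\in\text{window}]\;\alpha\;\frac{df}{f}\,d\mathbb P$$
at $\theta$, and define $\mathfrak m'$ likewise at $\theta'$. Normalizing these measures gives the two output laws. Both have mass at least $(\ln2)/2$ by Theorem 6.

Theorem 5(b) gives $\mathbb E|\mathrm{cost}(T)-\mathrm{cost}(T')|\le Cp^6\varepsilon$. By (1), $\ln\mathrm{LP}$ changes by at most $4\varepsilon/\mathrm{LP}$. Each factor of $\alpha$ is 2-Lipschitz in $\ln\mathrm{LP}$, so
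$$\mathbb E|\alpha-\alpha'|\le Cp^6\varepsilon/\mathrm{LP}.$$
The windows have logarithmic length $O(p)$, and their symmetric difference has logarithmic length $O(\varepsilon/\mathrm{LP})$. The normalized measures are therefore within $Cp^7\varepsilon/\mathrm{LP}$ in total variation.

On their common part, use the same price and the coupled trials. This contributes at most $Cp^7\varepsilon$. Couple the remainders arbitrarily. Any two accepted outputs differ by at most $\mathrm{cost}(T)+\varepsilon+\mathrm{cost}(T')\le C\,\mathrm{LP}$, so the remainders also contribute at most $Cp^7\varepsilon$. ∎

### Proof of Theorem 2

With $a_i=e^{t_i}$, system (2) is the stationarity condition for
$$\frac12\sum_{i,j}\mu_i\mu_j\ln(1+\kappa_{ij}e^{t_i+t_j})+\sum_i\mu_i\gamma_i\big(e^{t_i}+qe^{-t_i/q}\big).$$
This function is coercive and has a positive definite Hessian. This gives existence, uniqueness, and smooth dependence.

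Since $D_i\ge0$, we have $a_i\le1$. If $a_i\le e^{-q}$, then $D_i\le a_i\sum_j\mu_j\kappa_{ij}\le\gamma_i$. Otherwise $D_i\le\gamma_ia_i^{-1/q}\le e\gamma_i$. The claim about $a_i\le1/2$ is immediate from (2).

Put $g_i=\gamma_i(a_i^{-1/q}/q+a_i)$ and $B^\circ_{ij}=B_{ij}(1-B_{ij})$. Then $D_i/q\le g_i\le5\gamma_i$ and $\dot D_i=-g_i\dot t_i$. Differentiating (2) gives
$$\Big(g_i+\sum_j\mu_jB^\circ_{ij}\Big)\dot t_i+\sum_j\mu_jB^\circ_{ij}\dot t_j=\sigma_i+\bar\sigma_i,$$
where the right side can be split so that
$$|\sigma_i|\le\sum_j\mu_jB_{ij}(\delta_i+\delta_j),\qquad|\bar\sigma_i|\le\bar\delta D_i.$$
Write $\dot t=s+\bar s$, where $s$ and $\bar s$ solve this linear system with right sides $\sigma$ and $\bar\sigma$.

For $s$, take absolute values, multiply by $\mu_i$, and sum. The $B^\circ$ terms cancel by symmetry, leaving
$$\sum_i\mu_ig_i|s_i|\le\sum_i\mu_i|\sigma_i|\le2\sum_i\mu_iD_i\delta_i.$$
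At an index maximizing $|\bar s_i|$, the equation gives $g_i|\bar s_i|\le\bar\delta D_i$. Hence $\max_i|\bar s_i|\le q\bar\delta$. These two bounds prove the first estimate.

If $\bar\delta=0$, sum the inequality $|\dot B_{ij}|\le B_{ij}(\delta_i+\delta_j+|s_i|+|s_j|)$ against $\mu_i\mu_j$ and use $D_i\le qg_i$. ∎

### Proof of Theorem 3

*Properties of the radii.* We have $F_v(s+2d(u,v))\ge F_u(s)$ and $F_u(ks)\ge kF_u(s)$. So $r$ and $\bar r$ are 2-Lipschitz on $V$, and $r\le\bar r\le kr$. The definition also gives
$$\rho(\mathbb B(u,r(u)))\ge\frac1{r(u)},\qquad\rho(\mathbb B(u,r(u)/2))\le\frac4{r(u)},\qquad\sum_{v\in\mathbb B(u,r(u)/2)}\rho(v)r(v)\le8.\tag{4}$$
Outside $\mathbb B(o,r(o)/2)$ we have $r(u)\le4d(u,o)$. Thus every set $S$ and node $o$ satisfy
$$\sum_{u\in S}\rho(u)r(u)\le8+4\sum_{u\in S}\rho(u)d(u,o).\tag{5}$$
The same holds for $\bar r$ with $8k$ in place of 8. Summing over optimal clusters gives $\sum\rho r\le Ck$ and $\sum\rho\bar r\le2^p$. In particular, $\mu_R(V)$ and $y(V)$ are at most $2^p$, so all our uses of (2) meet its condition on $q$.

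Let $w_{uv}=(1-d(u,v)/r(u))_+$. Then $F_u'(r(u))\ge\sum_v\rho(v)w_{uv}\ge1/r(u)$. Implicit differentiation, and the same computation for $\bar r$, give
$$|\dot r(u)|\le2\eta_u+2r(u)\sum_v\rho(v)w_{uv}\eta_v,\qquad|\dot{\bar r}(u)|\le2\eta_u+\frac{2\bar r(u)\eta}{k}.\tag{6}$$

*Size of $\ell$.* Suppose $R\le r(u)/4$, and split the sum defining $D_R(u)$ at distance $r(u)/2$. This gives
$$D_R(u)\le4R/r(u)+2^p(2R/r(u))^p\le8R/r(u).$$
Hence $D_R(u)\le\min\{3,12R/r(u)\}$ for all $R$. The term of scale $R$ in (3) is therefore at least each of $r(u)/192$, $R/8$, and $r(u)^2/(4608R)$. It can attain the minimum only if $r(u)/4608\le R\le8r(u)$, and in that case $D_R(u)\ge c$.

*Nodes with $\ell<r$.* Let $J_R$ be the set of nodes at which scale $R$ attains the minimum. On $J_R$, both $\mu_R(u)$ and $\rho(u)R$ are comparable to $\rho(u)r(u)$. Hence $\rho(u)|\dot\ell(u)|\le C\mu_R(u)|\dot D_R(u)|$. By (6), Theorem 2 applies with
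$$\delta_u=\frac{p\eta_u}{R}+\frac{4\eta_u}{\bar r(u)}\mathbf 1[R\ge\bar r(u)],\qquad\bar\delta=\frac{4\eta}k.$$
There are $O(p)$ scales between $r(u)$ and $\bar r(u)$. Below them $D_R(u)$ decays geometrically, and above them $\mu_R(u)$ does. So $\sum_R\mu_R(u)D_R(u)\delta_u\le Cp^2\rho(u)\eta_u$. Also $p\bar\delta\sum_R\mu_R(J_R)\le Cp\eta$, because $\sum\rho r\le Ck$. These nodes contribute at most $Cp^2\eta$.

*Nodes with $\ell=r$.* Call this set $J_0$. By (6), it suffices to prove that
$$\sum_{u\in J_0}\rho(u)r(u)w_{uv}\le C\quad\text{for every }v.\tag{7}$$
If $w_{uv}>0$, then $r(v)\le3r(u)$. The contribution of $\mathbb B(v,r(v))$ to $F_u(r(u))=1$ shows that $(r(u)-d(u,v)-r(v))_+^2\le r(u)r(v)$. Therefore $w_{uv}\le3\sqrt{r(v)/r(u)}$.

Group the nodes $u\in J_0$ with $w_{uv}>0$ by the scale $R$ for which $R/8<r(u)\le R/4$. Since $\ell(u)>R/8$, each has $D_R(u)<1/2$, and so $a_u>1/2$ at that scale. Nodes in one group are within distance $R/2$ of each other, so $B\ge1/5$ between them. The group thus has $\mu_R$-mass at most $5/2$.

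On this group $\rho r\le16\mu_R$, so it contributes at most $C\sqrt{r(v)/R}$ to (7). Only scales $R\ge r(v)$ occur. Summing the geometric series proves (7). ∎

### Proof of Theorem 4

(a) If $d(u,x)\le\ell(u)/4$, then $d(u,x)\le\min\{r(u),r(x)\}/2$. By (4), the indicator of such pairs has row and column sums at most 8. This bounds $K_0$, and Theorem 2 bounds $K_1$ and $K_2$.

For later use, note that $0\le B-K_j\le e^{-p^2}$ for $j=1,2$. Passing from $B$ to $K_j$ lowers each row or column sum by at most $2^pe^{-p^2}\le h/48$. Consequently:

$(*)$ A sender or receiver with scaling at most $1/2$ has row or column sum at least $h/48$ in $K_j$.

(b) We first build a kernel $K^*$ with values in $[0,1]$, row sums $h$, column sums at most $2h$, and support in $\{\chi_1=1\}$.

Call $x$ *dense* if $r\ge r(x)/2$ on $\mathbb B(x,r(x))$. By (4), this ball then has $y$-mass at least $h$. From any $u$, repeatedly move to a node of the current ball with less than half the current radius. This reaches a dense node of radius at most $r(u)$ within distance $2r(u)$.

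Scan the dense nodes by increasing radius, and keep each one whose ball is disjoint from those already kept. Assign the nodes of each kept ball to its center. Every other $u$ can be assigned to a kept $x$ with $r(x)\le r(u)$ and $d(u,x)\le4r(u)$. In both cases $\max\{r(x),d(u,x)\}\le4r(u)$.

Order the nodes assigned to $x$ by distance from $x$. Represent them by consecutive intervals $I_u$ of length $y(u)$, starting at 0. Let $K^*(u,v)$ be the fraction of pairs $(s,s')\in I_u\times I_v$ with
$$\max\{s,h\}-h\le s'\le\max\{s,h\},$$
and let $K^*$ vanish between nodes with different centers. The row and column bounds follow. If $K^*(u,v)>0$, then $d(v,x)\le\max\{r(x),d(u,x)\}$. Hence $d(u,v)\le8r(u)\le8b\,\ell(u)$, as required.

Write $a_u$ and $a'_x$ for the sender and receiver scalings of $K_1$. By $(*)$, it suffices to show that every $a_u\le1/2$. Suppose not. Put $s_i=2^{-1-ip}$ and
$$U_i=\{u:a_u\ge s_i\},\qquad X_i=\{x:a'_x\le e^{-p^2}/s_i\}.$$
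Every $U_i$ is nonempty. Fix $0\le i\le p$.

If $u\in U_i$, $x\notin X_i$, and $K^*(u,x)>0$, then $B_{ux}\ge1/2$. The $B$-row sum of $u$ is at most $h/4$, so at least $h/2$ of its $K^*$-row lies in $X_i$. Therefore
$$y(X_i)\ge\max\{h/2,\ y(U_i)/4\}.$$
Each $x\in X_i$ has $a'_x\le1/2$, so its $B$-column sum is at least 2. Senders outside $U_{i+1}$ contribute at most $2^pe^{p^2}s_{i+1}a'_x\le1$ to this sum. Hence $y(X_i)\le(h/4)\,y(U_{i+1})$.

It follows that $y(U_{i+1})\ge\max\{2,2y(U_i)\}$. Then $y(U_{p+1})>2^p$, a contradiction.

(c) If $\chi_2(u,x)=1$, then either $K_2(u,x)\ge1/2$ or one of the two scalings is at most $1/2$. By $(*)$, the senders with such a scaling have $y$-mass at most $48\|K_2\|/h$, and so do the receivers. Thus $\|K^*\|\le(2+768/h)\|K_2\|$.

(d) Put $\delta_u=(\eta_u+|\dot\ell(u)|)/\ell(u)$. Theorem 3 gives $\sum y\delta\le Cp^2\eta$. On the support of each profile, $\ell(x)\le C\ell(u)$, so $|\dot\chi_j(u,x)|\le C(\delta_u+\delta_x)$. For $K_0$, sum this over the pairs considered in (a).

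For $K_1$ and $K_2$, apply Theorem 2 with $Cp^2\delta_u$ in place of $\delta_u$ and with $q=2p^2$. This gives $\|\dot B\|\le Cp^6\eta$. Finally, $|\dot K_j|\le|\dot B|+2B|\dot\chi_j|$. ∎

### Proof of Theorem 5

We take $f=1$. We use the multivariate Mecke formula [17, Theorem 4.4]. It states that the expected sum of a nonnegative function over ordered tuples of distinct Poisson points equals its integral against the product intensity, with the tuple added to an independent copy of the process.

*Two estimates for walks.* Let the walk from $u=u_0$ use tokens $\xi_1,\dots,\xi_J$, with exits $u_1,\dots,u_J$. Times at least halve at each step, and only the last can be at most 2. So $J\le1+\log_2(2+\tau(u))$.

A step from $w$ has length at most $C\ell(w)$ and multiplies $\ell$ by at most $C$. Hence, for a constant $m$,
$$\ell(u_i),\ \ell(Tu),\ d(u,Tu)\ \le\ \Lambda_u\ell(u),\qquad\Lambda_u:=(2+\tau(u))^m.\tag{8}$$

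Let $g\ge0$ be a function on $V$. Let $G(w,\xi)\ge0$ not depend on the time of $\xi$, and let $\bar G(w)$ be its expected sum over tokens in one unit of time. We claim that
$$\sum_uy(u)\,\mathbb E[\Lambda_ug(u_J)]\le C\sum_wy(w)g(w),\tag{9}$$
$$\sum_uy(u)\,\mathbb E\Big[\Lambda_u\sum_{i=0}^J\sum_\xi G(u_i,\xi)\Big]\le C\sum_wy(w)\bar G(w).\tag{10}$$
In (10), $\xi$ ranges over tokens of time at most $\tau(u)$ other than $\xi_1,\dots,\xi_i$. It may also range over a larger time-homogeneous Poisson process of which the tokens are a thinning.

To prove the claims, consider the step kernel $S(w,w')=\sum_xK(w,x)\nu(x,w')$. It satisfies $\sum_wy(w)S(w,w')\le48\,y(w')$.

Fix $i\ge1$ and apply the Mecke formula to $\xi_1,\dots,\xi_i$, together with $\xi$ in the case of (10). If $\xi_1$ has time $t$, then $u$ sees no earlier token. By Theorem 4(b), this has probability at most $e^{-c_0t}$. Every other time in the tuple lies in $[0,t]$, and summing over nodes costs a factor $48^i$. The resulting constant, summed over $i$, is at most
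$$\int_0^\infty e^{-c_0t}(2+t)^m\sum_{1\le i\le1+\log_2(2+t)}\big(48(2+t)\big)^i\,dt<\infty.$$
For $i=0$, adding $\xi$ can only lower $\tau(u)$. That term is at most $\bar G(u)\,\mathbb E[\tau(u)\Lambda_u]\le C\bar G(u)$. This proves (9) and (10).

(a) Bound $d(u,Tu)$ by the total length of its steps. The anchor step either has length zero or uses a token earlier than $\xi_J$. Apply (8) and (10) with
$$G(w,\xi)=\frac{d(w,x')}{\ell(w)}\big(\mathbf 1[z<K(w,x)]+\mathbf 1[z<K_0(w,x')]\big).$$
In the first summand, use $d(w,x')\le d(w,x)+d(x,x')$. Here $d(x,x')\le C\ell(w)$, and it vanishes on the diagonal part of $\nu$. Thus
$$\sum_wy(w)\bar G(w)\le4\sum_{w,x}\rho(w)y(x)K(w,x)d(w,x)+C\pi\|K_2\|.$$
Since $\pi\|K_2\|\le\Gamma\,\mathrm{LP}$, this proves (a).

(b) Let $\varepsilon=\eta(\theta'-\theta)$, and use primes on $\nu$, $K$, and $K_0$ for their values at $\theta'$. Integrating (1), Theorem 3, and Theorem 4(d) gives
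$$\sum_{x,x'}|\nu-\nu'|+\|K-K'\|+\|K_0-K_0'\|\le Cp^6\varepsilon.\tag{11}$$
For the factor $\pi$ in $\nu$, we used $|\dot\pi|\,\|K_2\|\le\Gamma|\dot{\mathrm{LP}}|+\pi\,|\tfrac{d}{d\theta}\|K_2\||$.

Generate both token processes by thinning one process of intensity $\max\{\nu,\nu'\}$, using a common uniform mark. Call a token *disputed at $w$* if one of the following statements holds in exactly one trial:

- the token is present and $z<K(w,x)$;
- the token is present and $z<K_0(w,x')$.

Let $G$ be the indicator of a dispute. By (11) and the column bounds, $\sum_wy(w)\bar G(w)\le Cp^6\varepsilon$.

Suppose that the double sum in (10) is zero for $u$. Then the second trial has the same first token $\xi_1$. Whether $\xi_i$ is final, and which token or anchor follows it, depends only on earlier tokens, none of which is disputed at $u_i$. By induction, $T'u=Tu$. So (8) and (10) give
$$\mathbb E\sum_u\rho(u)\,d(u,Tu)\,\mathbf 1[Tu\ne T'u]\le Cp^6\varepsilon.$$
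The same bound holds with the trials exchanged. By the triangle inequality, the nodes with $Tu\ne T'u$ contribute at most $Cp^6\varepsilon$ to the movement.

Each other node contributes $\rho(u)\eta_{Tu}(\theta'-\theta)$. By (8), $\rho(u)\eta_{Tu}\le y(u)\Lambda_ug(Tu)$, where $g(w)=\eta_w/\ell(w)$. Use (9) when the anchor is $\xi_J$. Otherwise use (10) with $G(w,\xi)=g(x')\mathbf 1[z<K_0(w,x')]$. The total contribution is at most $C\varepsilon$.

Finally, $|N-N'|$ is at most the number of tokens that are final in one trial and, in the other, are absent, not final, or differently anchored. Such a token is either present in only one trial or preceded by a token disputed at its exit. A token added at time $t$ is final with probability at most $e^{-c_0(t-2)/2}$, and adding further tokens cannot increase this probability. The Mecke formula gives
$$\mathbb E|N-N'|\le C\int_0^\infty e^{-c_0t/2}\Big(\sum|\nu-\nu'|+t\sum_wy(w)\bar G(w)\Big)dt\le Cp^6\varepsilon,$$
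where $G$ is again the indicator of a dispute. ∎

### Proof of Theorem 6

Set $\beta=200b$ and $\epsilon=1/(64b)$. We choose a large absolute constant $M$, then $\Gamma$ large in terms of $M$, and then $A$. Until the last step, the constants $C$ and $c$ do not depend on $M$ or $\Gamma$.

*Step 1: a reference solution.* For a nonempty $O\subseteq V$, let $\mathrm{cost}(O)=\sum_u\rho(u)d(u,O)$. Define
$$\Psi(\phi)=\min_O\{\mathrm{cost}(O)+\phi(|O|-k)\}\le\mathrm{OPT}.$$
As $\phi$ increases, the costs of minimizers do not decrease and their sizes do not increase. For a minimizer $O$ at $\phi$, put $v=\max\{\mathrm{cost}(O),2\,\mathrm{OPT}\}/\phi$. Then $|O|\le k+v/2$.

We claim that there are $\phi\in[\mathrm{OPT}/k,\,2\sqrt Me^M\mathrm{OPT}]$ and a minimizer $O$ with $v\phi\le2e^M\mathrm{OPT}$, such that either $v\le M^{-1/2}$ or some set $O'$ satisfies
$$k-|O'|\ge Mv/2,\qquad\Delta:=|O|-|O'|\ge0,\qquad\mathrm{cost}(O')\le\mathrm{cost}(O)+e^M\phi\Delta.\tag{12}$$

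At price $\mathrm{OPT}/k$, minimizers cost at most $2\,\mathrm{OPT}$. Let $\phi_0$ be the largest price up to $2\sqrt M\,\mathrm{OPT}$ at which some minimizer costs at most $2\,\mathrm{OPT}$. If $\phi_0=2\sqrt M\,\mathrm{OPT}$, that minimizer has $v=M^{-1/2}$ and the claim holds.

Otherwise, all minimizers above $\phi_0$ cost more than $2\,\mathrm{OPT}$. Choose $(\phi,O)$ to minimize $v$ over $\phi\in[\phi_0,e^M\phi_0]$. Then $v\le2\,\mathrm{OPT}/\phi_0$, which bounds $v\phi$. For almost every $s$ in this interval, with minimizer $O_s$,
$$\frac{d}{ds}\,\frac{\Psi(s)-\mathrm{OPT}}{s}=-\frac{\mathrm{cost}(O_s)-\mathrm{OPT}}{s^2}\le-\frac v{2s}.$$
The quotient is nonpositive at $\phi_0$, so it is at most $-Mv/2$ at $e^M\phi_0$. A smallest minimizer $O'$ at that price satisfies (12).

Now fix any $f\in[\phi/(2\beta),\phi/\beta]$. For large $\Gamma$, these prices lie in the stated window. Rescale so that $f=1$. By (1),
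$$\beta\le\phi\le2\beta,\qquad\mathrm{cost}(O)\le2\beta v,\qquad e^{-M}v\le\mathrm{LP}\le2\beta v.\tag{13}$$

*Step 2: isolated cores.* Assign each node to a nearest center in $O$. Call $o\in O$ *good* if its cluster costs at most $\epsilon/2$. At most $Cv$ centers are not good.

By (4), a good cluster has mass at most $5/r(o)$. Deleting $o$ must raise the cost by at least $\phi$. So every other center is at distance at least $\beta r(o)/5=40b\,r(o)$ from $o$, and $\mathbb B(o,r(o))$ lies in the cluster of $o$.

Define the *core* of a good center by $S_o=\mathbb B(o,\epsilon r(o))$. On it, $r$ lies between $r(o)/2$ and $2r(o)$. By (4) and Markov's inequality,
$$\rho(S_o)\ge\frac1{2r(o)},\qquad\frac1{4b}\le y(S_o)\le8.$$
Two nodes $u,x$ in the same core have $d(u,x)\le\ell(u)/16$, so $K_0=K=1$ and $K_2=0$ on this pair. Two nodes in different cores have $d(u,x)\ge10b\,\ell(u)$, so $K=0$.

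Let $V_0$ be the set of nodes outside all cores. For clusters that are not good, apply (5). For nodes of good clusters outside their cores, use $r(u)\le(2+1/\epsilon)d(u,o)$. Together these give
$$y(V_0)\le Cv.\tag{14}$$

*Step 3: counting anchors.* Call a core *vacant* if no final token exits in it, and let $N_0$ be the number of vacant cores. If a final token exits in $S_o$, its anchor is either the first token that exits in $S_o$ or an earlier token that exits in $V_0$. Hence
$$N\le|O|-N_0+Y.$$
Here $Y$ counts the final tokens that exit in $V_0$, together with the pairs of a final token and an earlier candidate for its anchor that exits in $V_0$.

As in the last step of the preceding proof, the Mecke formula and the column bound for $K_0$ give $\mathbb EY\le Cy(V_0)$. So, with probability at least $0.9$,
$$N\le|O|-N_0+C_1v,\tag{15}$$
where $C_1$ does not depend on $M$ or $\Gamma$.

If $v\le M^{-1/2}$ or $k-|O|\ge Mv/4$, then (13) and (15) give $k+1-N\ge\mathrm{LP}$ for large $M$. In the remaining case, $v>M^{-1/2}$ and (12) holds with $\Delta\ge Mv/4$. The next two steps treat this case.

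*Step 4: $K_2$ is large.* By (12) and (13), $\mathrm{cost}(O')\le4\beta e^M\Delta$. Put $\Gamma_0=1+32\beta e^M$. If a good center has $d(o,O')>\Gamma_0r(o)$, then its core contributes at least $16\beta e^M$ to $\mathrm{cost}(O')$. There are at most $\Delta/4$ such centers. For large $M$, at most $\Delta/4$ centers are not good.

At least $|O'|+\Delta/2$ centers remain. Group them by their nearest node in $O'$, sort each group by increasing radius, and pair each center with its predecessor. This gives at least $\Delta/2$ ordered pairs $(o,o^-)$ with $d(o,o^-)\le2\Gamma_0r(o)$. Each center occurs at most once in each position.

On $S_o\times S_{o^-}$ we have $2\le d(u,x)/\ell(u)\le8b\Gamma_0$. Take $\Gamma\ge\max\{8b\Gamma_0,Me^M\}$, and apply Theorem 4(c) to the indicator of the union of these products. This gives $\|K_2\|\ge c\Delta$. By (13), $\pi\|K_2\|\ge cMv$.

*Step 5: many cores are vacant.* Call the tokens from the second summand of $\nu$ *jumps*. Let $\lambda_o\le1$ be the rate of jumps with entry in $S_o$, and let $\lambda=\sum_o\lambda_o$. By (14), for large $M$,
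$$\lambda\ge\pi\|K_2\|-y(V_0)\ge cMv\ge c\sqrt M.$$

Suppose that a jump has its entry in $S_o$ by time 1, and that no token exits in $S_o$ by time 2. Every node of $S_o$ sees the jump, so $\tau\le1$ on $S_o$. No later token that exits in $S_o$ is final, so $S_o$ is vacant.

Among the cores that contain the entry of a jump by time 1, let $N_1$ count those with no diagonal token by time 2. Let $N_2$ count those in which a jump exits by time 2. Then $N_0\ge N_1-N_2$.

The variable $N_1$ is a sum of independent indicators, and $\mathbb EN_1\ge e^{-16}\lambda/2$. For large $M$, Chebyshev's inequality gives $N_1\ge e^{-16}\lambda/4$ with probability at least $0.9$.

No jump has its entry and exit in the same core. So the jumps that exit in $S_o$ are independent of those with entry in $S_o$, and their rate is at most $96\pi_0$. Thus $\mathbb EN_2\le192\pi_0\lambda$, and $N_2\le e^{-16}\lambda/8$ with probability at least $0.9$.

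When both events and (15) hold, we have
$$k+1-N\ge(cM-C_1-\tfrac12)v\ge\mathrm{LP}$$
for large $M$. In every case, therefore, the budget condition holds with probability at least $0.7$.

*Step 6: cost.* Consider the sum in Theorem 5(a). Pairs with an endpoint in $V_0$ contribute at most $Cy(V_0)$, by the row and column bounds. Pairs in different cores contribute nothing.

For pairs inside $S_o$, use $d(u,x)\le d(u,o)+d(x,o)$, $y(x)\le2r(o)\rho(x)$, and $\rho(S_o)\le4/r(o)$. These pairs contribute at most 16 times the cost of the cluster of $o$.

Thus $\mathbb E\,\mathrm{cost}(T)\le C(\mathrm{LP}+v)\le C\,\mathrm{LP}$, where $C$ now depends on $M$ and $\Gamma$. With $A=10C$, the cost condition fails with probability at most $0.1$. ∎

### Proof of Theorem 7

We use the Poincaré inequality on an expander to obstruct a Lipschitz map, as in the work of Naor and Rabani on Lipschitz extension [19].

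For every large even $n$ there is a cubic expander on $n$ nodes [18]. It has diameter at most $C\log n$ and average distance at least $c_1\log n$. Every map $F$ from its nodes to $\ell_1$ satisfies
$$\operatorname*{avg}_{u,v}\|F(u)-F(v)\|_1\le C\operatorname*{avg}_{\text{edges }uv}\|F(u)-F(v)\|_1.\tag{16}$$
Take such a graph with $k/2\le n\le k$ and unit edge costs. Attach $k$ leaves to one of its nodes by edges of cost $c_1\log n$. The resulting graph has diameter $D=O(\log n)$.

Put $R=c_1\log n/(12\mathcal A)$. Since $Q$ fixes point masses, $L\ge1$, so we may assume $R\ge1$. Take a maximal set of expander nodes at mutual distance at least $R$, and add leaves to obtain a set $S$ of exactly $k$ nodes. Let $\rho^*$ be uniform on $S$.

For each expander node $u$, let $e_u$ be its point mass, and put
$$\rho_u=(1-\delta)\rho^*+\delta e_u,\qquad\delta=\frac1{4kD}.$$
Then $\mathrm{OPT}_k(\rho_u)\le\delta R$ and $W(\rho_u,\rho_v)=\delta\,d(u,v)$.

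For a distribution $\sigma$ on at most $k$ nodes, define
$$\Phi(\sigma)=[\,2-2k\,W(\sigma,\rho^*)\,]\,(\sigma-\rho^*).$$
If the scalar factor is positive, then $W(\sigma,\rho^*)<1/k$, which forces $\sigma$ to have support exactly $S$. Distributions on $S$ satisfy $\|\sigma-\sigma'\|_1\le2W(\sigma,\sigma')/R$. The scalar factor is $2k$-Lipschitz, so
$$\|\Phi(\sigma)-\Phi(\sigma')\|_1\le6\,W(\sigma,\sigma')/R.$$
Hence $F(u)=\mathbb E\,\Phi(Q\rho_u)/\delta$ satisfies $\|F(u)-F(v)\|_1\le6L/R$ on expander edges.

Let $\|\cdot\|_W$ be the transport norm on vectors with sum zero. It is at most $(D/2)\|\cdot\|_1$. If the scalar factor in $\Phi(\sigma)$ is less than 1, then $W(\sigma,\rho^*)>1/(2k)\ge2W(\rho_u,\rho^*)$, and so $W(\sigma,\rho^*)\le2W(\sigma,\rho_u)$. In all cases,
$$\|\Phi(\sigma)-(\rho_u-\rho^*)\|_W\le3\,W(\sigma,\rho_u).$$
Taking expectations gives $\|F(u)-(e_u-\rho^*)\|_W\le3\mathcal AR$. Therefore
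$$d(u,v)\le6\mathcal AR+\frac D2\|F(u)-F(v)\|_1.$$
Average over pairs of expander nodes and apply (16). We obtain
$$c_1\log n\le\frac{c_1}2\log n+\frac{CL\log n}{R}.$$
Thus $L\ge cR$, which is the claimed bound $\mathcal AL\ge c\log k$. ∎
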